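# How Much Can Instability Certify? Optimal All-Prompt Guarantees for SmoothLLM

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,\varepsilon)$-unstable certificate of Kumarappan and Mehrotra shows that SmoothLLM stops a given fragile jailbreak. We determine how far it can be strengthened if *every* jailbreak is fragile and the attacker may submit *any* prompt. For SmoothLLM as deployed, nothing can be certified: at the parameters of their case study, there is a model whose jailbreaks are all $(6,10^{-18})$-unstable, yet one prompt defeats the defense with probability one. We then solve the problem over all perturbation laws that change at most $M$ characters. For long prompts, the smallest certifiable jailbreak probability of a perturbed copy is

$$\frac{\varepsilon}{1-(1-\varepsilon)^{\lfloor M/k\rfloor+1}},$$

and it is attained by randomizing the number of swaps. For a general attack success curve, the optimum is the reciprocal of a renewal function. For exponential curves, we find the exact decay rate at which the worst-case jailbreak probability under ordinary SmoothLLM falls from one to exponentially small.

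## 1 Introduction

SmoothLLM [1] defends a large language model (LLM) by randomly altering characters in several copies of a prompt and voting over the responses. Its certificate assumes that any $k$ character changes destroy an attack. Kumarappan and Mehrotra [2] observe that the attack success rate (ASR) after $i$ changes instead behaves like $ae^{-bi}+c$. They allow a residual success probability $\varepsilon$ and convert the fitted curve into a bound on the defense success probability (DSP).

Both certificates assume that the submitted prompt is itself unstable. The most that measurements on successful attacks could establish is that all successful attacks are unstable. It is natural to expect that the defended model would then be safe. However, an attacker can submit a prompt that fails as written and let the defense's noise complete the jailbreak.

We determine what can be certified against this attacker. Proposition 1 gives a lower bound for every perturbation law, together with a matching defense. Proposition 2 evaluates the optimum under $(k,\varepsilon)$-instability, including when a constant fraction of the prompt is perturbed. Proposition 3 identifies the decay rate $b$ that unmodified SmoothLLM needs. At a 10% perturbation rate with 100 characters in the alphabet, it is about $1.84$, whereas the rate fitted in [2] is $0.376$.

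## 2 Related work

The closest works are [1] and [2]. Our examples do not contradict their per-prompt statements. Lin et al. [3] analyze general smoothing defenses, also under an assumption on the noise response of the submitted prompt. Erase-and-check [4] and token-level smoothing certificates [5, 6] cover a bounded modification of a reference prompt. Limits on certified radii are studied in [7], and certificates using several noise distributions in [8]. We know of no earlier optimal certificate, or lower bound, for all prompts under an instability assumption.

There is empirical evidence that noise creates jailbreaks. Best-of-N attacks rely on it [9], and Pratap et al. [10] report that SmoothLLM raises the ASR on Phi-4 from 24% to 38%.

Our tools are classical. First-entrance decompositions and renewal sequences are treated in Feller [11]. The threshold in Proposition 3 is the $v$-ary form of the normalized top eigenvalue of a Hamming ball [12, 13]. Its part (b) is in the spirit of the Faber–Krahn and uncertainty inequalities on the cube [12, 14], and we prove the version we need directly.

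## 3 Methodology

### 3.1 Preliminaries: swaps and instability

Prompts lie in $\mathcal A^m$, where $|\mathcal A|=v\ge3$. Put $\theta=1-1/v$, and write $d_H$ for Hamming distance. A deterministic model and a judge JB determine the *jailbreak set*

$$J=\{P:\mathrm{JB}(\mathrm{LLM}(P))=1\}.$$

As in [1, 2], the model is a black box, so any set $J$ is allowed.

An *$i$-swap* picks $i$ distinct positions uniformly and replaces each by a uniformly chosen different character. RandomSwapPerturbation, as analyzed in [2], is the $M$-swap with $M=\lfloor qm\rfloor$. Let $\mathrm{ASR}_P(i)$ be the probability that an $i$-swap of $P$ lies in $J$.

**Definition 1 (Uniform instability).** An *envelope* is a nonincreasing function $r:\{0,1,\dots\}\to(0,1]$ with $r(0)=1$. The set $J$ is *$r$-unstable* if $\mathrm{ASR}_P(i)\le r(i)$ for every $P\in J$ and every $1\le i\le m$.

For $0<\varepsilon<1$, the $(k,\varepsilon)$ envelope $r_{k,\varepsilon}$ equals $1$ for $i<k$ and $\varepsilon$ for $i\ge k$.

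The definition in [2] counts changes only in the suffix $S$ of a prompt $[G;S]$. If only the suffix is perturbed, take $m$ to be its length. If the whole prompt is perturbed, their assumption at all perturbation rates gives the envelope $r(i)=1-(1-\varepsilon)\Pr[X_i\ge k]$, where $X_i$ counts the suffix positions hit by an $i$-swap.

### 3.2 Threat model

The defender knows $r$ and fixes a perturbation law. The attacker knows this law and the model, cannot see the random seed, and may submit any prompt.

**Definition 2 (Risk).** A *mechanism with budget $M$* assigns to each prompt $P$ a distribution $K(P,\cdot)$ on prompts within Hamming distance $M$ of $P$. Define

$$\mathrm{Risk}(K,r)=\max_{J\ r\text{-unstable}}\ \max_{P\in\mathcal A^m}K(P,J),\qquad V_m(M,r)=\min_K\mathrm{Risk}(K,r).$$

Mechanisms include swaps, patches, their mixtures, and arbitrary prompt-dependent substitution rules. A majority vote over $N$ independent copies has

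$$\mathrm{DSP}=\sum_{t=\lceil N/2\rceil}^N\binom Nt\alpha^t(1-\alpha)^{N-t},\qquad \alpha=1-K(P,J).\tag{1}$$

The best DSP certificate valid for all prompts is therefore (1) with $\alpha=1-V_m(M,r)$.

### 3.3 Optimal probabilistic certification

For a distribution $w$ on $\{0,\dots,M\}$, let

$$\Phi_r(w)=\max_{0\le\tau\le M}\ \sum_{d=\tau}^M w_d\,r(d-\tau).$$

Define $s_0,s_1,\dots$ and $U$ by

$$\sum_{j=0}^t s_j\,r(t-j)=1\quad(t\ge0),\qquad U=\sum_{j=0}^M s_j.\tag{2}$$

**Proposition 1 (Optimal certificate for any envelope).** Let $M\ge1$. Put $\xi=m^{-1/3}+2M^2/m$ and $\Delta=\xi+me^{-2m^{1/3}}$, and suppose $\xi\le r(2M)$.

- **(a)** Let $K$ be any mechanism with budget $M$, and let $P_0$ be any prompt. If $w$ is the law of $d_H(P_0,Q)$ for $Q\sim K(P_0,\cdot)$, then $\mathrm{Risk}(K,r)\ge\Phi_r(w)-\Delta$.
- **(b)** For any $w$, the mechanism that draws $d\sim w$ and applies a $d$-swap has risk at most $\Phi_r(w)+M^2/m$.
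- **(c)** The minimum of $\Phi_r$ is $1/U$, attained at $w_d=s_{M-d}/U$. Consequently,

$$\left|V_m(M,r)-1/U\right|\le\Delta.$$

*Proof sketch.* Make the changes one at a time. Once the path enters $J$, the envelope controls its future, which gives (b). For (a), place jailbreaks at distance $d\ge\tau$ from $P_0$ with density $r(d-\tau)$. Further swaps almost always move away from $P_0$, so all these jailbreaks are unstable. Equation (2) supplies optimal strategies for both players in the resulting game. Appendices A and B give the full proof.

**Remark 1 (Relation to the original certificate).** The bound of [2] averages the ASR curve over the number of changes. This corresponds to the term $\tau=0$ of $\Phi_r$. A guarantee for all prompts must take the worst shift $\tau$ of the curve. If exactly $M$ characters are always changed, the shift $\tau=M$ gives $\Phi_r=1$.

**Remark 2 (Interpretation).** Equation (2) is a renewal equation. If lifetimes have survival function $r$, then $U$ is the expected number of renewals in $[0,M]$, counting one at time zero. Summing (2) over $t\le M$ and over $t\le2M$ gives

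$$\frac1{2M+1}\sum_{i=0}^Mr(i)\ \le\ \frac1U\ \le\ \frac1{M+1}\sum_{i=0}^Mr(i).$$

So the average of the ASR curve determines the optimum to within a factor of two.

**Proposition 2 (Optimal $(k,\varepsilon)$ certificate).** Fix $v$ and $\varepsilon\in(0,1)$, and let

$$h_n(\varepsilon)=\frac{\varepsilon}{1-(1-\varepsilon)^n}.$$

As $m\to\infty$, we have $V_m(M,r_{k,\varepsilon})=h_n(\varepsilon)+o(1)$ in each of these regimes.

- **(a)** $M=o(\sqrt m)$, with $n=\lfloor M/k\rfloor+1$.
- **(b)** $k=\lceil\kappa m\rceil$ and $M=\lfloor qm\rfloor$ for fixed $\kappa,q\in(0,\theta)$, with $n=\lfloor\nu\rfloor+1$, provided that $\nu=\ln(1-q/\theta)/\ln(1-\kappa/\theta)$ is not an integer.

*Proof sketch.* The defender applies $j\in\{0,\dots,n-1\}$ rounds of about $k$ swaps each, with probability proportional to $(1-\varepsilon)^{-j}$. For the lower bound, divide the distances from $P_0$ into $n$ bands, each thin enough for $k$ swaps to cross. Fill one band with jailbreaks and give the later bands density $\varepsilon$. Appendix C gives the full proof.

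**Remark 3 (One perturbation rate is insufficient).** Suppose $\mathrm{ASR}_P(i)\le\varepsilon$ is assumed on $J$ for only one value $i=L$, and let $m\ge LM/\varepsilon$. Split the radius-$M$ ball around $P_0$ by the parity of $\lfloor d_H(P_0,\cdot)/L\rfloor$. An $L$-swap of a point in the ball increases its distance by exactly $L$ with probability at least $1-LM/m$. Both parts therefore satisfy the assumption. Every mechanism with budget $M$ sends $P_0$ into one of them with probability at least $1/2$.

We next consider exponential envelopes at a fixed perturbation rate. Define

$$\Gamma(q)=\frac{v-2}{v-1}\,q+2\sqrt{\frac{q(1-q)}{v-1}}.$$

**Proposition 3 (Critical decay rate).** Let $q\in(0,\theta)$, let $M=qm$ be an integer, and let $r(i)=\lambda^i$ with $0<\lambda<1$.

- **(a)** Every Hamming sphere of radius at most $M$ is unstable with envelope $\Gamma(q)^i$. If $\lambda\ge\Gamma(q)$, the $M$-swap has risk $1$, and every mechanism with budget $M$ has risk at least $1/(M+1)$.
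- **(b)** If $\lambda<\Gamma(q)$, put $x=\theta(1-\lambda)$ and $y=\theta(1-\Gamma(q))$. The $M$-swap has risk at most $(m+1)\beta^{2m}$, where $\beta=\sqrt{xy}+\sqrt{(1-x)(1-y)}<1$.
- **(c)** For every $\lambda$, we have $V_m(M,r)\le C/(M+1)$, where $C$ depends only on $q,v,\lambda$.

Thus the optimal risk is $\Theta(1/m)$ when $\lambda\ge\Gamma(q)$, and exponentially small otherwise.

*Proof sketch.* An exponential moment bounds the probability of returning to a sphere. Conversely, instability bounds the norm of a noise operator restricted to $J$. Cauchy–Schwarz then bounds the mass of $J$ around every prompt. Appendix D gives the full proof.

### 3.4 Sensitivity to $\varepsilon$ and the budget

In regime (a) of Proposition 2, a budget $M<2k$ gives $n\le2$ and $h_n(\varepsilon)\ge1/(2-\varepsilon)>1/2$. For long prompts, the worst-case DSP then tends to zero as $N$ grows, for every mechanism. A budget of $2k$ suffices for majority voting exactly when $h_3(\varepsilon)<1/2$, that is, when $\varepsilon<(3-\sqrt5)/2$. Reducing $\varepsilon$ has limited value, since $h_n(\varepsilon)\to1/n$ as $\varepsilon\to0$.

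For $r(i)=(1-c)\lambda^i+c$ with $0<c<1$, put $\sigma=1-c(1-\lambda)$. Equation (2) gives $\sum_js_jz^j=(1-\lambda z)/(1-\sigma z)$. Hence, for fixed $M$,

$$\lim_{m\to\infty}V_m(M,r)=\frac{c}{1-(1-c)\sigma^M}.$$

### 3.5 A case study at finite length

The case study of [2] uses $m=240$, suffix length $100$, $M=24$, $k=6$, $\varepsilon=0.05$ and $N=10$, with a target DSP of 95%. We take $v=100$. Appendix E verifies the following claims, which involve no asymptotics.

**1. The deployed defense has no all-prompt certificate.** Let $J$ be the sphere of radius $24$ around any prompt $P_0$. Every jailbreak satisfies $\mathrm{ASR}_P(i)\le0.16^i$. For all $i\ge1$, this is below the curve $0.292e^{-0.376i}+0.013$ fitted in [2]. Every jailbreak is also $(6,10^{-18})$-unstable in the exact sense of [2]:

$$\Pr[Q\in J\mid d_H(S,S')\ge6]\le10^{-18},$$

where $S'$ is the suffix of the $24$-swap $Q$. Nevertheless, $\mathrm{DSP}(P_0)=0$ for every $N$.

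**2. No mechanism achieves risk $\varepsilon$.** Under $r_{6,0.05}$, every mechanism with budget $24$ has risk at least $1/7$.

**3. A random number of swaps meets the target.** Apply $j\in\{0,\dots,4\}$ independent $6$-swaps with probability $h_5(0.05)\cdot0.95^{4-j}$. Under $r_{6,0.05}$, this has risk below $0.222$. With $N=10$, it gives $\mathrm{DSP}>0.98$ on every prompt, and it changes fewer than $13$ characters on average.

## 4 Conclusion and future work

Even if every jailbreak is unstable, a defense that changes a fixed number of characters can fail completely. Randomizing that number restores a guarantee, and Propositions 1 and 2 give the best one for long prompts. For exponential curves, a fixed number suffices exactly when $e^{-b}<\Gamma(q)$.

The results have several limitations. Uniform instability is a strong assumption that sampling cannot verify. Granting it strengthens the lower bounds, but the positive results depend on it. Our counterexamples are worst-case constructions, and we report no experiments on trained models. The lower bounds concern length-preserving perturbations chosen without querying the model. They do not apply to a defender who can filter responses with a perfect judge, and who would not need smoothing.

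We leave open the intermediate budgets and boundary cases of Proposition 2, the exact optimum at finite length, and the treatment of insertions and deletions.

## A Auxiliary lemmas

Throughout the appendices, fix a prompt $P_0$ and write $|P|=d_H(P_0,P)$. Define

$$g_\delta(z)=(1-\delta)z+\delta\,\frac{v-2+1/z}{v-1}.$$

For $0<z\le1$, this is nondecreasing in $\delta$. For $q\in(0,\theta)$, the function $g_q$ has minimum $\Gamma(q)$ at

$$z_q=\sqrt{\frac{q}{(1-q)(v-1)}}<1.$$

It increases strictly on $[z_q,1]$, and $g_q(1)=1$.

**Lemma 1 (Distance after a swap).** Let $|P|=\delta m$, and let $Q$ be an $i$-swap of $P$ with $i\ge1$. For all $z,\zeta>0$,

$$\mathbb E\,z^{|Q|-|P|}\le g_\delta(z)^i,\qquad \Pr\Big[\big||Q|-|P|-i(1-\delta/\theta)\big|\ge\zeta m\Big]\le2e^{-\zeta^2m/2}.$$

In particular, if $\delta\le q$ with $q\in(0,\theta)$, then

$$\Pr[|Q|\le|P|]\le\Gamma(q)^i.\tag{3}$$

*Proof.* Give a position weight $z$ if $P$ agrees with $P_0$ there, and weight $(v-2+1/z)/(v-1)$ otherwise. Given the set of swapped positions, the expectation of $z^{|Q|-|P|}$ is the product of their weights. By Maclaurin's inequality, the average of this product over $i$-sets is at most the $i$th power of the average weight. The average weight is $g_\delta(z)$.

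Next, $g_\delta(e^s)$ is the moment generating function of a variable in $[-1,1]$ with mean $1-\delta/\theta$. Hoeffding's lemma bounds it by $\exp(s(1-\delta/\theta)+s^2/2)$. The Chernoff method gives the tail bound $2\exp(-\zeta^2m^2/(2i))$, and $i\le m$.

Finally, Markov's inequality with $z=z_q$ gives (3). ∎

**Lemma 2 (First entrance).** Let $Z_0,Z_1,\dots$ be a chain of independent $\ell$-swaps, and put $u(t)=\mathbb E\,r(d_H(Z_0,Z_t))$. Let $T$ be independent of the chain, with law $w$ on $\{0,\dots,L\}$. For every $r$-unstable $J$ and every starting prompt,

$$\Pr[Z_T\in J]\le\max_{0\le\tau\le L}\sum_{t=\tau}^Lw_t\,u(t-\tau).$$

*Proof.* The transition law is invariant under Hamming isometries. These act transitively on prompts, and those fixing a prompt act transitively on each sphere around it. Thus $u$ does not depend on $Z_0$, and $Z_t$ is uniform on a sphere once its distance from $Z_0$ is given. It follows that a chain started in $J$ lies in $J$ at time $t$ with probability at most $u(t)$.

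Let $H$ be the first time the chain lies in $J$. By the Markov property,

$$\Pr[Z_T\in J]\le\sum_{\tau=0}^L\Pr[H=\tau]\sum_{t=\tau}^Lw_t\,u(t-\tau).$$

The probabilities $\Pr[H=\tau]$ sum to at most one. ∎

**Lemma 3 (From densities to deterministic models).** Let $f:\mathcal A^m\to[0,1]$ and $\eta>0$. Suppose that whenever $f(P)>0$ and $1\le i\le m$, the mean of $f$ on the radius-$i$ sphere around $P$ is either zero or at most $r(i)-\eta$. Then for every distribution $\mu$ on prompts, some $r$-unstable $J$ satisfies

$$\mu(J)\ge\mathbb E_\mu f-me^{-2\eta^2m}.$$

*Proof.* Put each $P$ in a set $J'$ independently with probability $f(P)$. Call $P$ *bad* if $f(P)>0$ and, for some $i\ge1$, the density of $J'$ on its radius-$i$ sphere exceeds $r(i)$.

Since $v\ge3$, each such sphere has $\binom mi(v-1)^i\ge m$ points. A sphere on which $f$ vanishes contains no point of $J'$. For the other spheres, Hoeffding's inequality and a union bound give $\Pr[P\text{ is bad}]\le me^{-2\eta^2m}$.

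Delete all bad points from $J'$ to obtain $J$. Deletion only lowers densities, so $J$ is always $r$-unstable. The expectation of $\mu(J)$ is at least the claimed bound, so some outcome attains it. ∎

**Lemma 4 (The shift game).** For every envelope $r$ and every $M\ge0$, the numbers $s_j$ are nonnegative and $\min_w\Phi_r(w)=1/U$. The minimum is attained at $w_d=s_{M-d}/U$.

*Proof.* We have $s_0=1$. By induction and the monotonicity of $r$,

$$s_t=1-\sum_{j<t}s_jr(t-j)\ge1-\sum_{j<t}s_jr(t-1-j)=0.$$

For the stated $w$ and every $\tau\le M$, equation (2) gives

$$\sum_{d=\tau}^Mw_dr(d-\tau)=\frac1U\sum_{j=0}^{M-\tau}s_jr(M-\tau-j)=\frac1U.$$

For arbitrary $w$, average over $\tau$ with weights $s_\tau/U$:

$$\Phi_r(w)\ge\frac1U\sum_{d=0}^Mw_d\sum_{\tau=0}^ds_\tau r(d-\tau)=\frac1U.\qquad∎$$

## B Full proof of Proposition 1

**(a)** Choose $\tau$ attaining $\Phi_r(w)$, and let $\eta=m^{-1/3}$. Define

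$$f(P)=\begin{cases}r(|P|-\tau)-\xi,&\tau\le|P|\le M,\\0,&\text{otherwise.}\end{cases}$$

This is nonnegative because $\xi\le r(2M)$. Suppose $f(P)>0$, and let $Q$ be an $i$-swap of $P$.

If $i>2M$, then $|Q|\ge i-|P|>M$, so $f(Q)=0$.

If $i\le2M$, then with probability at least $1-2M^2/m$ the swap avoids every position where $P$ differs from $P_0$. On this event, $|Q|=|P|+i\ge\tau+i$, and so $f(Q)\le r(i)-\xi$. Therefore

$$\mathbb Ef(Q)\le r(i)-\xi+2M^2/m=r(i)-\eta.$$

Apply Lemma 3 with $\mu=K(P_0,\cdot)$. Since $\mathbb E_\mu f\ge\Phi_r(w)-\xi$, the claim follows.

**(b)** Consider a chain of $1$-swaps. For $t\le M$, some position is chosen twice in the first $t$ steps with probability at most $M^2/(2m)$. Conditional on no repetition, $Z_t$ is a $t$-swap of $Z_0$.

Hence $u(t)\le r(t)+M^2/(2m)$, and Lemma 2 gives $\Pr[Z_T\in J]\le\Phi_r(w)+M^2/(2m)$. The law of $Z_T$ is also within total variation distance $M^2/(2m)$ of the stated mechanism. Adding the two errors proves (b).

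**(c)** Combine (a) and (b) with Lemma 4, using $M^2/m\le\Delta$. ∎

## C Full proof of Proposition 2

**(a)** For $r_{k,\varepsilon}$, the solution of (2) is $s_{jk}=(1-\varepsilon)^j$, with all other terms zero. Indeed, if $l=\lfloor t/k\rfloor$, the left side of (2) is

$$(1-\varepsilon)^l+\varepsilon\sum_{j<l}(1-\varepsilon)^j=1.$$

Thus $1/U=h_n(\varepsilon)$, and Proposition 1 applies for large $m$ with $\Delta\to0$.

Taking $k=1$ and $M=n-1$ in Lemma 4 also shows that, over distributions $w$ on $\{0,\dots,n-1\}$,

$$\min_w\max_{0\le j<n}\Big(w_j+\varepsilon\sum_{l>j}w_l\Big)=h_n(\varepsilon),\tag{4}$$

with minimizer $w_j=h_n(\varepsilon)(1-\varepsilon)^{n-1-j}$.

**(b)** For $\kappa'\in(0,\theta)$, put $x_j=\theta\big(1-(1-\kappa'/\theta)^j\big)$. Then

$$x_0=0,\qquad x_{j+1}=x_j+\kappa'(1-x_j/\theta).$$

Since $\nu$ is not an integer, $x_{n-1}<q<x_n$ holds at $\kappa'=\kappa$. By continuity, it holds for all $\kappa'$ sufficiently close to $\kappa$.

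*Upper bound.* Fix such a $\kappa'>\kappa$, and run a chain of $\lceil\kappa'm\rceil$-swaps. By Lemma 1 and induction, $d_H(Z_0,Z_j)/m\to x_j$ in probability for each $j<n$. For $j\ge1$, we have $x_j\ge\kappa'>\kappa$, so $u(j)\le\varepsilon+o(1)$.

Draw $T$ from the minimizer in (4). Lemma 2 gives $\Pr[Z_T\in J]\le h_n(\varepsilon)+o(1)$, uniformly in $J$ and $Z_0$. Output $Z_T$ if it is within distance $M$ of $Z_0$, and output $Z_0$ otherwise. The second case has probability $o(1)$ because $x_{n-1}<q$.

*Lower bound.* Now fix such a $\kappa'<\kappa$, and put $\eta=m^{-1/3}$. The bands

$$B_j=\{P:x_j\le|P|/m<x_{j+1}\},\qquad 0\le j<n,$$

cover the radius-$M$ ball around $P_0$. For large $m$, define $f_j$ to be $1-\eta$ on $B_j$, $\varepsilon-2\eta$ on $B_{j+1}\cup\dots\cup B_{n-1}$, and zero elsewhere.

Suppose $f_j(P)>0$, so that $\delta=|P|/m\in[x_j,\theta)$. Let $Q$ be an $i$-swap of $P$. If $i<k$, then $\mathbb Ef_j(Q)\le1-\eta$. If $i\ge k$, then

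$$\delta+\frac im\Big(1-\frac\delta\theta\Big)\ge x_j+\kappa\Big(1-\frac{x_j}\theta\Big)=x_{j+1}+(\kappa-\kappa')\Big(1-\frac{x_j}\theta\Big).$$

The last term is a positive constant. For large $m$, Lemma 1 therefore gives $\Pr[Q\in B_j]\le\eta$, uniformly in $P$ and $i$. Hence $\mathbb Ef_j(Q)\le\varepsilon-\eta$, and Lemma 3 applies to every $f_j$.

Given any mechanism $K$ with budget $M$, put $w_j=K(P_0,B_j)$. Lemma 3 and (4) give

$$\mathrm{Risk}(K,r_{k,\varepsilon})\ge\max_j\Big(w_j+\varepsilon\sum_{l>j}w_l\Big)-2\eta-me^{-2\eta^2m}\ge h_n(\varepsilon)-o(1).\qquad∎$$

## D Full proof of Proposition 3

**(a)** Inequality (3) shows that each sphere of radius $d\le M$ around $P_0$ is unstable with envelope $\Gamma(q)^i$. The $M$-swap always sends $P_0$ into the sphere of radius $M$. Any mechanism with budget $M$ gives one of these $M+1$ spheres probability at least $1/(M+1)$.

**(b)** Let $J$ be $r$-unstable. Let $\mu$ be the distribution obtained from $P_0$ by changing each position independently with probability $q$, to a uniformly chosen different character. The mode of $\mathrm{Bin}(m,q)$ is $M$, so $M$ has probability at least $1/(m+1)$. Therefore

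$$\mathrm{ASR}_{P_0}(M)\le(m+1)\mu(J).$$

Since $P_0$ is arbitrary, it suffices to prove $\mu(J)\le\beta^{2m}$.

Let $\Pi$ be the $v\times v$ matrix with all entries $1/v$. For $\rho\in(0,1)$, define

$$W=\big(\Pi+\rho(I-\Pi)\big)^{\otimes m}.$$

This matrix is symmetric and positive definite. It is the transition matrix that changes each position independently with probability $\theta(1-\rho)$. For $P\in J$, conditioning on the number of changes gives

$$\sum_{Q\in J}W(P,Q)\le\big(1-\theta(1-\rho)(1-\lambda)\big)^m=(1-x+\rho x)^m.$$

The largest eigenvalue of a nonnegative matrix is at most its largest row sum. So every vector $f$ supported on $J$ satisfies

$$\langle f,Wf\rangle\le(1-x+\rho x)^m\|f\|^2.\tag{5}$$

Let $\varphi=\sqrt\mu$. This is a tensor product of unit vectors $\varphi_j\in\mathbb R^v$, each satisfying

$$\langle\varphi_j,\Pi\varphi_j\rangle=\frac{\big(\sqrt{1-q}+\sqrt{q(v-1)}\big)^2}{v}=\frac{1+(v-1)\Gamma(q)}v=1-y.$$

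Consequently,

$$\langle\varphi,W^{-1}\varphi\rangle=(1-y+y/\rho)^m.\tag{6}$$

Take $f=\varphi\mathbf 1_J$, so that $\langle f,\varphi\rangle=\|f\|^2=\mu(J)$. Cauchy–Schwarz gives

$$\mu(J)^2\le\langle f,Wf\rangle\,\langle\varphi,W^{-1}\varphi\rangle.$$

By (5) and (6),

$$\mu(J)\le\big[(1-x+\rho x)(1-y+y/\rho)\big]^m.$$

Since $0<y<x<1$, we may choose $\rho=\sqrt{y(1-x)/(x(1-y))}\in(0,1)$. The bracket then equals $\beta^2$. Cauchy–Schwarz gives $\beta<1$, because $x\ne y$.

**(c)** Let $z=\max\{\lambda,z_q\}$, so that $g_q(z)<1$. A chain of $1$-swaps from $P_0$ has $|Z_t|\le qm$ for $t\le M$. Applying Lemma 1 at each step gives

$$u(t)=\mathbb E\lambda^{|Z_t|}\le\mathbb Ez^{|Z_t|}\le g_q(z)^t.$$

Take $T$ uniform on $\{0,\dots,M\}$ and output $Z_T$. Lemma 2 proves the claim with $C=1/(1-g_q(z))$. ∎

## E Calculations for the case study

**Claim 1.** For $v=100$, we have $\Gamma(0.1)=0.1592\ldots<0.16$, so (3) gives the ASR bound. The number $X$ of suffix positions hit by a $24$-swap is hypergeometric, with mean $10$ and variance below $6$. Chebyshev's inequality gives $\Pr[X\ge6]>3/4$. The conditional jailbreak probability is therefore at most $\frac43\cdot0.16^{24}<10^{-18}$.

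A similar example works when a replacement character may equal the original, as in [1]. Take $J=\{P:20\le|P|\le24\}$. In the proof of Lemma 1, $g_\delta$ is replaced by $1/v+\theta g_\delta$, which is below $0.17$ at $z=1/30$ for $\delta\le0.1$. A perturbed jailbreak thus stays in $J$ with probability at most $30^4\cdot0.17^{24}<3\cdot10^{-13}$.

At least six suffix characters change with probability at least $3/4-0.24>1/2$. So every jailbreak is $(6,10^{-12})$-unstable. However, a perturbed copy of $P_0$ misses $J$ with probability at most $\binom{24}5100^{-5}<5\cdot10^{-6}$.

**Claim 2.** Partition the distances $0,\dots,24$ into the seven bands $[0,3],[4,7],\dots,[20,23],\{24\}$. Let $P$ lie in a band with upper endpoint $|P|+l$, and let $i\ge6$. By Lemma 1 with $z=0.12$, an $i$-swap remains in the band with probability at most $z^{-l}g_{|P|/m}(z)^i$.

If $l=3$, then $|P|\le20$, and this is at most $0.2^6/0.12^3<0.04$. If $l\le2$, it is at most $0.22^6/0.12^2<0.01$. Every band is therefore $r_{6,0.05}$-unstable. Any mechanism with budget $24$ gives one of them probability at least $1/7$.

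**Claim 3.** Start a chain of $6$-swaps at $P_0$. Its first step reaches distance exactly $6$. By (3), each of the next three steps decreases the distance with probability at most $0.16^6$. Hence $u(j)\le0.05+3\cdot0.16^6$ for $1\le j\le4$.

Lemma 2 and (4) bound the risk by $h_5(0.05)+3\cdot0.16^6<0.222$. Substituting $\alpha=0.778$ and $N=10$ into (1) gives $\mathrm{DSP}>0.98$. The expected number of changes is at most $6\sum_jjw_j<12.7$. ∎
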